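\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{1-norm minimization for symmetric reflexive generalized inverses of fixed rank: a dichotomy by inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{generalized inverse} of a real matrix $A$ is a matrix $H$ with $AHA=A$. It is \emph{reflexive} if also $HAH=H$, which means that its rank is as small as possible. For symmetric $A$, we study the minimization of the (vector) 1-norm, the usual surrogate for sparsity, over symmetric reflexive generalized inverses. Xu, Fampa and Lee showed that the inverse of a principal submatrix solves this problem in rank one, and in rank two when $A$ is nonnegative. They asked what happens beyond these cases. For every fixed rank $r$ and every inertia, we decide whether the problem is tractable and whether it has a minimizer of bounded support.

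If $r\le2$, or if $A$ is semidefinite, then some minimizer is confined to a principal block of order at most $2^{r-1}(r^2+r)$, and for fixed $r$ it can be computed in polynomial time. For every other inertia, the problem is (weakly) NP-hard, and there are matrices of every order $n>r$ for which each minimizer has at most $2(r+1)n$ zeros among its $n^2$ entries. Both phenomena occur already for entrywise positive matrices of rank three.

These obstructions concern exact minimization. For every symmetric $A$ and $0<\eps\le1$, a principal block of order at most $96r^2/\eps$ carries a solution within a factor $1+\eps$ of the minimum, and for fixed $r$ there is a polynomial-time approximation scheme.
\end{abstract}

\section{Introduction}\label{sec:intro}

Singular symmetric systems arise throughout statistics and applied matrix algebra, for example as normal equations and as optimality conditions. When a consistent system $Ax=b$ has to be solved for many right-hand sides, it pays to prepare a sparse matrix $H$ such that $Hb$ is always a solution. We would like $H$ to be symmetric, to have low rank, and to have small entries.

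Throughout, $\|H\|_1:=\sum_{ij}|H_{ij}|$, $\langle X,Y\rangle:=\trace(X^\top Y)$, $\e$ is an all-ones vector, and $x^+:=\max\{x,0\}$. We write $A[S,T]$ for the submatrix with rows $S$ and columns $T$, a colon standing for all indices, and $A[S]:=A[S,S]$. A square matrix $H$ is \emph{supported on} $T$ if it vanishes outside $H[T]$. The \emph{inertia} of a symmetric matrix is the pair $(r_+,r_-)$ counting its positive and negative eigenvalues.

Of the four properties that characterize the Moore-Penrose pseudoinverse (see \cite{Pen}), we need the first two:
\begin{align}
&AHA=A,\label{P1}\tag{P1}\\
&HAH=H.\label{P2}\tag{P2}
\end{align}
A solution of \ref{P1} is a \emph{generalized inverse}, and it is \emph{reflexive} if it satisfies \ref{P2}. Every generalized inverse has rank at least $\rank(A)$, with equality exactly for the reflexive ones (see \cite[Theorem 3.14]{Roh}). For a symmetric $A\in\R^{n\times n}$ of rank $r\ge1$, our problem is
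\begin{equation}\label{Psym}\tag{$P_{sym}$}
z(A):=\min\{\|H\|_1:~\text{\ref{P1}},~\text{\ref{P2}},~H^\top=H\}.
\end{equation}
The feasible set is closed and contains the pseudoinverse, so the minimum is attained. From now on, ``feasible'' and ``minimizer'' refer to \eqref{Psym} unless we name another problem.

\medskip\noindent
{\bf Previous work:}
Sparse pseudoinverses were obtained by 1-norm minimization in \cite{DKV} and \cite{FFL}. \cite{FL18} introduced reflexive ``block solutions'', formed by inverting an $r\times r$ submatrix and padding with zeros. \cite{XFLP} showed that a local search over principal submatrices solves \eqref{Psym} within a factor of about $r^2$. \cite{XFL} proved that the best such block is an exact minimizer when $r=1$, and when $r=2$ and $A$ is nonnegative. That paper gave a rank-2 example in which no block solution is a minimizer, and it posed the characterization of optimal solutions in further low-rank cases as a challenge.

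Later work has gone in other directions. Without \ref{P2}, the problem is a linear-optimization problem, and it has an optimal solution with at most $r^2+r$ nonzeros \cite[Proposition 2.1]{XFLP}. \cite{MFL} solves this relaxation at large scale, and reports solutions of rank well above $r$. \cite{FL26} gives guarantees for supports with more than $r$ rows, in the convex setting where $AH$, rather than $H$, is required to be symmetric. Hardness results are known for minimizing the number of nonzeros \cite{XFLP}, and for globally maximizing the determinant that drives the local search (see \cite{AFLLP}); in these results the rank grows with the input. We know of no earlier result on the complexity of \eqref{Psym} in fixed rank, or on the support of its minimizers, beyond the two cases of \cite{XFL}.

\medskip\noindent
{\bf Our main contributions:}
We classify all fixed ranks. The dividing line depends on the inertia.

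\begin{theorem}\label{thm:main}
Fix nonnegative integers $r_+,r_-$ with $r:=r_++r_-\ge1$, and consider symmetric matrices $A$ of inertia $(r_+,r_-)$.
\begin{enumerate}
\item[(a)] Suppose that $r\le2$ or $r_+r_-=0$. Then every such $A$ has a minimizer supported on at most $2^{r-1}(r^2+r)$ indices. For rational $A$, a minimizer (with real algebraic entries) can be computed in polynomial time.
\item[(b)] Suppose that $r\ge3$ and $r_+r_->0$. Then it is NP-hard to decide whether $z(A)\le\zeta$, given rational $A$ and $\zeta$. Moreover, for every $n>r$, there is a rational $A$ of order $n$ for which every minimizer has no zero row and at most $2(r+1)n$ zero entries.
\end{enumerate}
For inertia $(2,1)$, part (b) holds with $A$ entrywise positive.
\end{theorem}

We prove (a) in \S\ref{sec:easy} and (b) in \S\ref{sec:hard}. Part (a) handles rank two without side conditions, and it handles covariance matrices of any fixed rank. Part (b) shows how abruptly the picture of \cite{XFL} ends. For a positive matrix of rank two, four nonzeros suffice. For a positive matrix of rank three, minimizing the 1-norm can force $n^2-8n$ nonzeros, although the pseudoinverse itself has no more than $n^2$. Our reduction is from \textsc{Partition} and uses numbers with polynomially many digits, so we do not claim strong NP-hardness.

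In \S\ref{sec:approx}, we show that sparsity and block structure return, for every inertia, once a small loss is allowed: a block of order $O(r^2/\eps)$ suffices for a factor $1+\eps$. For fixed $r$, this gives an approximation scheme.

The problem is nonconvex, and linear-optimization duality alone cannot certify its minimizers. Our basic tool is the following standard parametrization. Write
\[
A=V^\top Q^{-1}V,
\]
where $V=[v_1,\dots,v_n]\in\R^{r\times n}$ has rank $r$, and $Q$ is symmetric and nonsingular. Any $Q$ with the inertia of $A$ can be used. For a rational factorization, let $S$ index a column basis of $A$, and take $Q:=A[S]^{-1}$ and $V:=QA[S,:]$.

\begin{lemma}\label{lem:param}
For a symmetric $H$, the following are equivalent:
(i) $H$ is feasible;
(ii) $VHV^\top=Q$ and $\rank(H)\le r$;
(iii) $H=XQX^\top$ for some $X\in\R^{n\times r}$ with $VX=I$.
In (iii), $H$ and $X$ have the same nonzero rows.
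\end{lemma}

\begin{proof}
Because $V$ has a right inverse, \ref{P1} is equivalent to $VHV^\top=Q$. With the rank characterization of \ref{P2}, this shows that (i) and (ii) are equivalent. Clearly (iii) implies (ii). Given (i), let $X:=HV^\top Q^{-1}$. Then $VX=I$ and $XQX^\top=HAH=H$. The last claim holds because $QX^\top$ has full row rank.
\end{proof}

\section{Rank 2 and semidefinite}\label{sec:easy}

We begin with the bound on the support. It comes from a Carath\'eodory-type argument, applied to a group of rows on which the sign pattern of $H$ is known.

\begin{theorem}\label{thm:support}
If $A$ is semidefinite or $r\le2$, then some minimizer is supported on at most $2^{r-1}(r^2+r)$ indices. In particular, 12 indices suffice for every symmetric matrix of rank two.
\end{theorem}

\begin{proof}
We may take $Q=\pm I$ if $A$ is semidefinite, and $Q=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ otherwise. In both cases, each closed orthant of $\R^r$ has a sign $\chi$ such that $\chi\,x^\top Qx'\ge0$ for all $x,x'$ in that orthant.

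Let $H=XQX^\top$ be a minimizer with the fewest nonzero rows, and let $x_i^\top$ be the rows of $X$. Suppose that more than $2^{r-1}(r^2+r)$ of them are nonzero. There are $2^{r-1}$ pairs of opposite orthants. So there are a set $C$ of more than $r^2+r$ nonzero rows, and signs $s_i$, such that the vectors $s_ix_i$, $i\in C$, lie in one closed orthant. Thus
\[
|H_{ij}|=\chi\,(s_ix_i)^\top Q(s_jx_j),\qquad i,j\in C.
\]
Choose $\delta\ne0$, vanishing outside $C$, that satisfies the $r^2+r$ linear equations
\[
\textstyle\sum_i\delta_iv_ix_i^\top=0,\qquad\sum_i\delta_is_ix_i=0.
\]
Let $X_t:=(I+t\diag(\delta))X$. Then $VX_t=I$, so $H_t:=X_tQX_t^\top$ is feasible. On the interval where all $1+t\delta_i$ are nonnegative, we have
\[
\textstyle\|H_t\|_1=\sum_{ij}(1+t\delta_i)(1+t\delta_j)|H_{ij}|.
\]
The coefficient of $t^2$ is $\chi(\sum_i\delta_is_ix_i)^\top Q(\sum_j\delta_js_jx_j)=0$. So $\|H_t\|_1$ is affine on the interval. It is minimized at the interior point $t=0$, hence it is constant. At a finite endpoint, we obtain a minimizer with fewer nonzero rows, a contradiction.
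\end{proof}

\begin{lemma}\label{lem:small}
Let $A$ be rational, and let $T$ satisfy $\rank(A[:,T])=r$. A feasible matrix of least 1-norm among those supported on $T$ can be computed in time $\gamma(|T|)\,\mathrm{size}(A)^{O(1)}$, for some function $\gamma$. Its entries are real algebraic numbers, and the optimal values for two sets can be compared within a bound of the same form.
\end{lemma}

\begin{proof}
With a rational factorization, the constraints are $VHV^\top=Q$ and $HV^\top Q^{-1}VH=H$. They involve only $H[T]$, $V[:,T]$ and $Q$. Hence optimality is expressed by a first-order formula over the reals whose number of variables, number of polynomials and degrees are bounded in terms of $|T|$. For such formulas, deciding truth and computing a sample point take time polynomial in the bit size of the coefficients, with an absolute exponent (see \cite[Chapters 13--14]{BPR}).
\end{proof}

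Applying Lemma~\ref{lem:small} to all sets $T$ of the size given by Theorem~\ref{thm:support}, we obtain Theorem~\ref{thm:main}(a).

\begin{remark}
Without the requirement $H^\top=H$, the inertia plays no role. Nonnegative rescaling of the rows of a reflexive generalized inverse changes its 1-norm linearly, does not raise its rank, and preserves \ref{P1} subject to $r^2$ linear equations. So $r^2$ nonzero rows suffice, and likewise $r^2$ nonzero columns. The behavior that we establish next is therefore caused by symmetry and minimum rank together.
\end{remark}

\section{Indefinite}\label{sec:hard}

For the bilinear form $bb'-ad'-a'd$ on $\R^3$, there are arbitrarily many vectors that have positive products with themselves and negative products with each other. This defeats the argument of \S\ref{sec:easy}. To exploit it, we first embed an auxiliary problem about this form in \eqref{Psym}, and then we encode interval graphs in the auxiliary problem.

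\subsection{An auxiliary problem}

Let
\[
M:=\begin{bmatrix}0&0&1\\0&1&1\\1&1&1\end{bmatrix},\qquad
Q_0:=M^{-1}=\begin{bmatrix}0&-1&1\\-1&1&0\\1&0&0\end{bmatrix},\qquad
q(y,y'):=y^\top My'.
\]
We use coordinates $(a,b,d)$ on $\R^3$ defined by $y=(a,\,b+d,\,-d)^\top$. Then
\[
q(y,y')=bb'-ad'-a'd,
\]
so $M$ has inertia $(2,1)$. Let $\mathcal O$ be the closed orthant with sign vector $\sigma:=(1,1,-1)^\top$. It is given by $a\ge0$, $d\ge0$ and $b+d\ge0$.

Given $p_1,\dots,p_k\in\R^3$ and a point $c$ in the interior of $\mathcal O$, with coordinates $(c_a,c_b,c_d)$, consider
\begin{equation}\label{aux}\tag{$P_{aux}$}
f^*:=\min\Big\{f(y):=\sum_{i,j=1}^kq(y_i,y_j)^++\sum_{i=1}^kp_i^\top y_i~:~y_i\in\mathcal O,~\sum_{i=1}^ky_i=c\Big\}.
\end{equation}
Its feasible set is nonempty and compact. To embed it, let
\[
v:=\begin{bmatrix}-1\\1\\2\end{bmatrix},\qquad
u:=\begin{bmatrix}1\\-1\\1\end{bmatrix},\qquad
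W:=\begin{bmatrix}0&-1&1\\-1&1&-\frac12\\[2pt]1&-\frac12&\frac14\end{bmatrix}.
\]
The matrices $uu^\top$ and $W$ will serve as dual certificates, in the manner of \cite{XFL}. The first confines a minimizer to a small region, and the second evaluates it there. We have $\det W=-1/4$, and
\begin{gather*}
Wv=\sigma,\qquad v^\top Wv=-2,\qquad u^\top v=0,\qquad u^\top Q_0u=\langle W,Q_0\rangle=5,\\
Mv=(2,3,2)^\top,\qquad v^\top Mv=5.
\end{gather*}
For $\eps>0$, let
\begin{equation}\label{construct}
\begin{gathered}
v_i:=v-\eps W^{-1}p_i,\qquad U:=[v_1,\dots,v_k],\qquad V:=[I,~U],\\
Q:=Q_0+\eps(vc^\top+cv^\top),\qquad A:=V^\top Q^{-1}V.
\end{gathered}
\end{equation}
So $A$ has order $k+3$, and in this section $v_i$ is column $i+3$ of $V$. We partition a symmetric $H$ accordingly:
\[
H=\begin{bmatrix}Z&Y\\Y^\top&K\end{bmatrix},\qquad Z\in\R^{3\times3},\quad K\in\R^{k\times k}.
\]

\begin{lemma}\label{lem:embed}
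There is an absolute constant $\kappa$ with the following property. Let $L\ge2$ be an upper bound for $k$, $\|c\|_1$, all $\|p_i\|_1$, and the reciprocals of the absolute values of the three entries of $c$. Let $0<\eps\le L^{-\kappa}$ and $\theta:=5+2\eps\sigma^\top c+\eps^2q(c,c)$. Then:
\begin{enumerate}
\item[(i)] $A$ has inertia $(2,1)$, and it is entrywise positive if $c_d\ge c_b\ge1$;
\item[(ii)] $|z(A)-\theta-2\eps^2f^*|\le L^\kappa\eps^3$, and $z(A)\le6$;
\item[(iii)] for every minimizer $H$, the block $Z$ is nonsingular, and there is a feasible solution $\bar y$ of \eqref{aux} with
\[
f(\bar y)\le f^*+L^\kappa\eps\qquad\text{and}\qquad|K_{ij}-\eps^2q(\bar y_i,\bar y_j)|\le L^\kappa\eps^3\quad\text{for all }i,j.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We write $O^*(\eps^j)$ for a scalar or matrix of 1-norm at most $L^C\eps^j$, where $C$ is an absolute constant. We take $\kappa$ sufficiently large in terms of the finitely many such constants that occur. Feasible solutions of \eqref{aux} have $\sum_i\|y_i\|_1=\|c\|_1$, so they, and their objective values, are $O^*(1)$.

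\medskip\noindent{\bf Step 1: the matrix $A$.}
Because $Q=Q_0+O^*(\eps)$, the inertia is $(2,1)$. The entries of $A$ are within $O^*(\eps)$ of entries of $M$, $Mv$ or $v^\top Mv$. All of these are at least 1, except for $M_{11}=M_{12}=M_{21}=0$. We have
\[
Q^{-1}=M-\eps\big((Mv)(Mc)^\top+(Mc)(Mv)^\top\big)+O^*(\eps^2),\qquad Mc=(-c_d,\,c_b,\,c_a+c_b)^\top.
\]
Hence $A_{11}=4c_d\eps+O^*(\eps^2)$ and $A_{12}=(3c_d-2c_b)\eps+O^*(\eps^2)$. This proves (i).

\medskip\noindent{\bf Step 2: an expansion of $\|H\|_1$.}
The equation $VHV^\top=Q$ reads
\begin{equation}\label{lin}
Z+UY^\top+YU^\top+UKU^\top=Q.
\end{equation}
If $Z$ is nonsingular, then $\rank(H)=3$ is equivalent to
\begin{equation}\label{schur}
K=Y^\top Z^{-1}Y.
\end{equation}
Let $y_i$ be the columns of $Y$, and define
\[
\textstyle\Delta:=\big(\|Z\|_1-\langle W,Z\rangle\big)+2\sum_i\big(\|y_i\|_1-\sigma^\top y_i\big).
\]
All entries of $W$ and $\sigma$ lie in $[-1,1]$, so each entry of $Z$ and $Y$ contributes a nonnegative amount to $\Delta$. Taking the dot product of \eqref{lin} with $W$, and using $Wv_i=\sigma-\eps p_i$, we get the identity
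\begin{equation}\label{ident}
\|H\|_1=5+2\eps\sigma^\top c+\Delta+2\eps\sum_ip_i^\top y_i+\sum_{ij}\big(|K_{ij}|-K_{ij}\,v_i^\top Wv_j\big).
\end{equation}
Suppose now that $H$ is feasible, and that
\begin{equation}\label{near}
Z=Q_0+O^*(\eps),\qquad Y=\eps\bar Y+O^*(\eps^2),
\end{equation}
where the columns $\bar y_i$ of $\bar Y$ are feasible for \eqref{aux}. By \eqref{schur}, $K_{ij}=\eps^2q(\bar y_i,\bar y_j)+O^*(\eps^3)$. Also $v_i^\top Wv_j=-2+O^*(\eps)$. Because $|x|+2x=2x^++x$ and $\sum_{ij}q(\bar y_i,\bar y_j)=q(c,c)$, the identity \eqref{ident} becomes
\begin{equation}\label{expand}
\|H\|_1=\theta+\Delta+2\eps^2f(\bar y)+O^*(\eps^3).
\end{equation}

Let $\Omega:=\{(1,1),(2,3),(3,2),(3,3)\}$ be the set of positions at which $Q_0$ vanishes. For $h\in\R^3$, the entries of $vh^\top+hv^\top$ in positions $(1,1)$, $(2,3)$ and $(3,3)$ are
\begin{equation}\label{omega}
-2h_1,\qquad 2h_2+h_3,\qquad 4h_3.
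\end{equation}
These determine $h$. Therefore $\mathcal L(E,h):=E+vh^\top+hv^\top$ is a linear bijection from the pairs $(E,h)$, with $E$ symmetric and zero on $\Omega$, onto the symmetric $3\times3$ matrices.

\medskip\noindent{\bf Step 3: the upper bound.}
Let $\bar Y$ be optimal for \eqref{aux}. Let $\mathcal D$ be the compact convex set of pairs $(E,h)$ as above with $\|E\|_1\le1/10$ and $|h_l|\le\eps|c_l|$ for $l=1,2,3$. For $(E,h)\in\mathcal D$, put
\[
Z:=Q_0+E,\qquad Y:=\diag(\eps+h_l/c_l)\,\bar Y,\qquad K:=Y^\top Z^{-1}Y.
\]
The spectral norm of $M$ is at most 3, so $Z^{-1}$ exists and is bounded on $\mathcal D$. The columns of $Y$ lie in $\mathcal O$, and $Y\e=\eps c+h$. Thus \eqref{lin} is equivalent to
\[
\mathcal L(E,h)=\Psi(E,h):=-(U-v\e^\top)Y^\top-Y(U-v\e^\top)^\top-UKU^\top.
\]
The map $\Psi$ is continuous, and it is $O^*(\eps^2)$ throughout $\mathcal D$. Because $|c_l|\ge1/L$, the map $\mathcal L^{-1}\Psi$ sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, at which $E$ and $h$ are $O^*(\eps^2)$.

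The resulting $H$ is feasible and satisfies \eqref{near}. Its block $Z$ vanishes on $\Omega$, and elsewhere it has the signs of $Q_0$, which agrees there with $W$. Hence $\Delta=0$, and \eqref{expand} gives
\begin{equation}\label{upper}
z(A)\le\theta+2\eps^2f^*+O^*(\eps^3)=5+O^*(\eps).
\end{equation}

\medskip\noindent{\bf Step 4: the lower bound.}
Let $H$ be any minimizer. Because $u^\top v=0$, we have $u^\top Qu=5$ and $|u^\top v_i|\le1/2$. Taking the dot product of \eqref{lin} with $uu^\top$ yields
\[
5\le\|Z\|_1+\|Y\|_1+\tfrac14\|K\|_1=\|H\|_1-\|Y\|_1-\tfrac34\|K\|_1.
\]
By \eqref{upper}, $Y$ and $K$ are $O^*(\eps)$. Then \eqref{lin} gives $Z=Q_0+O^*(\eps)$. So $Z$ is nonsingular, and \eqref{schur} improves the bound on $K$ to $O^*(\eps^2)$.

Comparing \eqref{ident} with \eqref{upper}, we now find that $\Delta=O^*(\eps^2)$. This has two consequences. First, the entries of $Y$ whose signs disagree with $\sigma$ are $O^*(\eps^2)$. Second, the entries of $Z$ on $\Omega$ are $O^*(\eps^2)$, because the entries of $W$ there have absolute value at most $1/2$. Let $h:=Y\e-\eps c$. Reading \eqref{lin} on $\Omega$, we see that the three numbers \eqref{omega} are $O^*(\eps^2)$, and hence so is $h$.

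Replace the wrongly signed entries of $Y/\eps$ by zero. Then multiply each of the three rows by a factor $1+O^*(\eps)$, so that the columns sum to $c$. This produces a feasible solution $\bar Y$ of \eqref{aux} for which \eqref{near} holds. By \eqref{expand},
\[
z(A)\ge\theta+2\eps^2f(\bar y)+O^*(\eps^3).
\]
Together with \eqref{upper} and the estimate for $K$ in Step 2, this proves (ii) and (iii).
\end{proof}

\subsection{Rank 3}

Next, we choose the data of \eqref{aux}. Take $k$ intervals $(\ell_i,\rho_i)$ whose $2k$ endpoints are the integers $1,\dots,2k$. Write $i\sim j$ if intervals $i$ and $j$ intersect; in particular $i\sim i$. Take positive integers $\mu_1,\dots,\mu_k$ and $B$, and a rational $\tau\in(0,1]$. Let
\[
R:=B^2+100\|\mu\|_2^2/\tau^2,\qquad a_i^0:=R^{-\rho_i},\qquad d_i^0:=R^{\ell_i}.
\]
Then
\begin{equation}\label{scales}
a_i^0d_j^0\ge R\quad\text{if }\rho_i<\ell_j,\qquad\qquad a_i^0d_j^0\le1/R\quad\text{otherwise}.
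\end{equation}
Define $p_i$ and $c$ by
\[
\textstyle p_i^\top y:=\tau a/a_i^0+\tau d/d_i^0-2\mu_ib,\qquad(c_a,c_b,c_d):=\big(\sum_ia_i^0,~B,~\sum_id_i^0\big).
\]
Note that $c$ is interior to $\mathcal O$, and that $c_d\ge R\ge c_b\ge1$. So the matrix $A$ of Lemma~\ref{lem:embed} is positive.

For a feasible solution of \eqref{aux}, let $(a_i,b_i,d_i)$ be the coordinates of $y_i$. Let $q_{ij}:=q(y_i,y_j)$, and let
\[
P:=\tau\sum_i\Big(\frac{a_i}{a_i^0}+\frac{d_i}{d_i^0}\Big),\qquad
g(b):=\sum_{i\sim j}(b_ib_j)^+-2\mu^\top b,
\]
where sums over $i\sim j$ run over ordered pairs. Thus $f(y)=\sum_{ij}q_{ij}^++P-2\mu^\top b$. For $b\ge0$, the function $g$ is a weighted Motzkin-Straus objective for stable sets in the interval graph (see \cite{MS,GHPR}). The next lemma says that the variables $a_i,d_i$ can cheaply cancel $b_ib_j$ when two intervals are disjoint, but not when they intersect.

\begin{lemma}\label{lem:interval}
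(i) If $b\ge0$ and $\e^\top b=B$, then $f^*\le g(b)+2k\tau$.

(ii) Every feasible solution of \eqref{aux} satisfies
\[
f(y)\ge\tfrac12P+\sum_{i\not\sim j}q_{ij}^++\min\{0,g(b)\}.
\]
\end{lemma}

\begin{proof}
For (i), take $a_i:=a_i^0$ and $d_i:=d_i^0$. This is feasible, and $P=2k\tau$. If $i\not\sim j$, then $q_{ij}\le B^2-R\le0$ by \eqref{scales}. If $i\sim j$, then $q_{ij}^+\le b_ib_j$.

For (ii), let $\Lambda:=\tau^2R\ge100\|\mu\|_2^2$ and $\beta:=\sum_{i\sim j}(b_ib_j)^+\ge\|b\|_2^2$. By \eqref{scales},
\[
\sum_{i\sim j}(a_id_j+a_jd_i)\le\frac2R\Big(\sum_i\frac{a_i}{a_i^0}\Big)\Big(\sum_j\frac{d_j}{d_j^0}\Big)\le\frac{P^2}{2\Lambda}.
\]
So $\sum_{i\sim j}q_{ij}^+\ge(\beta-P^2/(2\Lambda))^+$, and it suffices to show that
\[
\Phi:=\big(\beta-P^2/(2\Lambda)\big)^++P/2-2\mu^\top b\ge\min\{0,g(b)\}.
\]

\noindent{\bf Case 1.} $P\le\Lambda$. Then $P^2/(2\Lambda)\le P/2$, so $\Phi\ge\beta-2\mu^\top b=g(b)$.

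\noindent{\bf Case 2.} $P\ge4\|\mu\|_2\|b\|_2$. Then $\Phi\ge P/2-2\mu^\top b\ge0$.

\noindent{\bf Case 3.} $\Lambda<P<4\|\mu\|_2\|b\|_2$. Then $P^2/(2\Lambda)\le\|b\|_2^2/2$, so
\[
\Phi\ge\tfrac12\|b\|_2^2+\tfrac12\Lambda-2\|\mu\|_2\|b\|_2\ge\tfrac12\Lambda-2\|\mu\|_2^2\ge0.\qedhere
\]
\end{proof}

Pairwise disjoint intervals give dense minimizers.

\begin{theorem}\label{thm:dense}
For every $n\ge4$, there is a positive rational symmetric matrix $A$ of order $n$ and inertia $(2,1)$ such that every minimizer $H$ has no zero row, and has $H_{ij}\ne0$ whenever $i,j\ge4$ and $|i-j|\ne1$.
\end{theorem}

\begin{proof}
Let $k:=n-3$. Take the intervals $(2i-1,2i)$, and let $\mu:=\e$, $B:=k$ and $\tau:=1/(400k)$. Construct $A$ by \eqref{construct}, with a rational $\eps$ such that $L^\kappa\eps\le1/200$. Here
\[
\textstyle g(b)=\sum_i(b_i-1)^2-k.
\]
Lemma~\ref{lem:interval}(i), with $b=\e$, gives $f^*\le-k+1/200$.

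Let $H$ be a minimizer, and consider the solution $\bar y$ given by Lemma~\ref{lem:embed}(iii). Its value is at most $-k+1/100<0$. So Lemma~\ref{lem:interval}(ii) gives
\[
\tfrac12P+\sum_{i\ne j}q_{ij}^++\sum_i(b_i-1)^2\le0.01.
\]
Hence $0.9\le b_i\le1.1$, and $q_{ij}\le0.01$ for $i\ne j$. Also $P\le1$, so $a_i\le a_i^0/\tau$ and $d_i\le d_i^0/\tau$. By \eqref{scales},
\[
a_id_j\le1/(\tau^2R)\le0.01\qquad\text{for }j\le i.
\]
It follows that $q_{ii}\ge0.81-0.02>1/2$. Likewise, $q_{i,i+1}\le0.01$ forces $a_id_{i+1}\ge1/2$. For $j\ge i+2$, we have
\[
(a_id_j)(a_{j-1}d_{i+1})=(a_id_{i+1})(a_{j-1}d_j)\ge1/4,
\]
while $a_{j-1}d_{i+1}\le0.01$. So $a_id_j\ge25$, and $q_{ij}\le1.21-25$.

We have shown that $|q_{ij}|>1/2$ whenever $|i-j|\ne1$. Because $|K_{ij}-\eps^2q_{ij}|\le\eps^2/200$, these entries of $K$ are nonzero. The first three rows of $H$ are nonzero because $Z$ is nonsingular.
\end{proof}

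For hardness, we use one interval that contains two disjoint intervals. With weights proportional to $5,3,4$, this gives a choice between two equally good solutions having different coordinate sums.

\begin{lemma}\label{lem:gadget}
For $w>0$, let
\[
\phi_w(b):=b_0^2+b_1^2+b_2^2+2(b_0b_1)^++2(b_0b_2)^+-2w(5b_0+3b_1+4b_2)+25w^2.
\]
Then $\phi_w\ge0$ on $\R^3$, and $\phi_w(5w,0,0)=\phi_w(0,3w,4w)=0$. If $\eta>0$ and $\phi_w(b)\le\eta^2$, then $b_0+b_1+b_2$ is at distance less than $4\eta$ from $5w$ or from $7w$.
\end{lemma}

\begin{proof}
The two zeros are checked by substitution. Suppose first that $b\ge0$. Let $s:=(3b_1+4b_2)/5\ge0$ and $t:=(4b_1-3b_2)/5$. Then $b_1^2+b_2^2=s^2+t^2$ and $b_1+b_2=(7s+t)/5\ge5s/4$. Therefore, with $\xi:=b_0+s-5w$,
\[
\phi_w(b)\ge\xi^2+t^2+b_0s/2\ge0.
\]
If $\phi_w(b)\le\eta^2$, then $|\xi|\le\eta$, $|t|\le\eta$ and $\min\{b_0,s\}\le\sqrt2\,\eta$. Now
\[
b_0+b_1+b_2=5w+\xi+\tfrac25s+\tfrac15t=7w+\tfrac75\xi-\tfrac25b_0+\tfrac15t,
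\]
so this sum is within $2.2\eta$ of $5w$ or of $7w$.

For general $b$, we have $\phi_w(b)\ge\phi_w(b^+)+\|b-b^+\|_2^2$, where $b^+$ is taken entrywise. So $\phi_w(b)\ge0$, and if $\phi_w(b)\le\eta^2$, then passing from $b^+$ to $b$ changes the sum by at most $\sqrt3\,\eta$. Finally, $2.2+\sqrt3<4$.
\end{proof}

\begin{theorem}\label{thm:hard}
It is NP-hard to decide whether $z(A)\le\zeta$, given a rational $\zeta$ and a positive rational symmetric matrix $A$ of inertia $(2,1)$.
\end{theorem}

\begin{proof}
We reduce from the NP-complete problem \textsc{Partition} (see \cite{GJ}): given positive integers $w_1,\dots,w_N$, is there a choice of signs with $\sum_j\pm w_j=0$?

Let $k:=3N$. For each $j$, take the intervals
\[
(6j-5,\,6j),\qquad(6j-4,\,6j-3),\qquad(6j-2,\,6j-1),
\]
with weights $\mu$ equal to $5w_j$, $3w_j$ and $4w_j$, respectively. Let
\[
\textstyle B:=6\sum_jw_j,\qquad\eta:=1/(4N),\qquad\tau:=\eta^2/(8k),\qquad\Gamma:=-25\sum_jw_j^2.
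\]
If $b^{(j)}\in\R^3$ is the part of $b$ belonging to $j$, then $g(b)=\Gamma+\sum_j\phi_{w_j}(b^{(j)})$.

Suppose that the answer is yes. According to the sign of $w_j$ in the partition, let $b^{(j)}$ be the zero of $\phi_{w_j}$ with sum $7w_j$ or the one with sum $5w_j$. Then $\e^\top b=B$, and Lemma~\ref{lem:interval}(i) gives $f^*\le\Gamma+\eta^2/4$.

Conversely, suppose that $f^*\le\Gamma+\eta^2$, which is negative. By Lemma~\ref{lem:interval}(ii), an optimal solution has $g(b)\le\Gamma+\eta^2$. By Lemma~\ref{lem:gadget}, the sum of each $b^{(j)}$ is at distance less than $4\eta$ from $6w_j\pm w_j$. Because $\e^\top b=B$, the corresponding integer $\sum_j\pm w_j$ has absolute value less than $4N\eta=1$. So the answer is yes.

Now construct $A$ by \eqref{construct}, where $L$ is the least admissible integer, $\kappa$ is taken to be an integer, and $\eps:=\eta^2L^{-\kappa}/4$. Let
\[
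\zeta:=\theta+2\eps^2\Gamma+\eps^2\eta^2.
\]
By Lemma~\ref{lem:embed}(ii), $z(A)\le\zeta-\eps^2\eta^2/4$ if the answer is yes, and $z(A)>\zeta$ otherwise. The number $R$ has polynomial bit size, and it is raised only to powers of absolute value at most $2k$. Hence $L$, $\eps$, $A$ and $\zeta$ can be computed in polynomial time.
\end{proof}

\subsection{Higher rank}

It remains to add eigenvalues of either sign without changing the minimizers.

\begin{lemma}\label{lem:pad}
Let $A$ be symmetric with $z(A)\le6$, and let $D$ be a diagonal matrix of order $m$ with diagonal entries $\pm1$. The minimizers for $A':=\diag(A,D/6)$ are exactly the matrices $\diag(H,6D)$, where $H$ is a minimizer for $A$. In particular, $z(A')=z(A)+6m$.
\end{lemma}

\begin{proof}
These matrices are feasible, so $z(A')\le z(A)+6m$. Let $H'$ be a minimizer for $A'$. By \ref{P1},
\[
H'=\begin{bmatrix}H&F\\F^\top&6D\end{bmatrix},\qquad\text{where }AHA=A\text{ and }AF=0.
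\]
The Schur complement $\tilde H:=H-FDF^\top/6$ has rank $\rank(H')-m=\rank(A)$, and $A\tilde HA=A$. So $\tilde H$ is feasible for $A$. From $\|H'\|_1\le z(A)+6m$, we get $\|F\|_1\le3$. Therefore
\[
\|H'\|_1\ge\|\tilde H\|_1-\tfrac16\|F\|_1^2+2\|F\|_1+6m\ge z(A)+6m+\tfrac32\|F\|_1.
\]
It follows that $F=0$, and that $H$ is a minimizer for $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Negating $A$ negates its minimizers, so we may assume that $r_+\ge2$ and $r_-\ge1$. The matrices of Theorems~\ref{thm:dense} and~\ref{thm:hard} have $z(A)\le6$ by Lemma~\ref{lem:embed}(ii). If $r>3$, apply Lemma~\ref{lem:pad} to them, with $D$ of inertia $(r_+-2,\,r_--1)$. Hardness carries over. In the dense examples of total order $n$, no row of a minimizer is zero, and the block $K$ has order $n-r$. So a minimizer has at least
\[
(n-r)^2-2(n-r)\ge n^2-2(r+1)n
\]
nonzeros.
\end{proof}

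\section{Approximation}\label{sec:approx}

The minimizers of Theorem~\ref{thm:dense} cannot be made sparse at no cost. Here we show that the cost is small, for every symmetric matrix. We use the following normalization.

\begin{lemma}[see \cite{Lew}]\label{lem:lewis}
For every $X\in\R^{n\times r}$ of rank $r$, there is a nonsingular $G\in\R^{r\times r}$ such that the nonzero rows $x_i^\top$ of $XG$ satisfy $\sum_ix_ix_i^\top/\|x_i\|_2=I$.
\end{lemma}

The proof below repeatedly rounds part of a vector of row weights while preserving linear equations, in the spirit of \cite{BF}. Because our objective is quadratic, we control the rounding through a second-order optimality condition.

\begin{theorem}\label{thm:sparsify}
Let $A$ be symmetric of rank $r$, let $H$ be feasible, and let $0<\eps\le1$. There is a nonnegative diagonal matrix $D$, with at most $96r^2/\eps$ nonzeros, such that $DHD$ is feasible and $\|DHD\|_1\le(1+\eps)\|H\|_1$.
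\end{theorem}

\begin{proof}
Write $H=XQX^\top$ with $VX=I$, and ignore the zero rows of $X$. Replacing $(X,V,Q)$ by $(XG,\,G^{-1}V,\,G^{-1}QG^{-\top})$, we may assume that the rows of $X$ are normalized as in Lemma~\ref{lem:lewis}. Let $\omega_i:=\|x_i\|_2$ and $\xi_i:=x_i/\omega_i$. Then $\omega$ belongs to
\[
\textstyle\mathcal W:=\big\{w\ge0:~\sum_iw_iv_i\xi_i^\top=I,~~\sum_iw_i\xi_i\xi_i^\top=I\big\}.
\]
Each $w\in\mathcal W$ has $\e^\top w=r$. By Lemma~\ref{lem:param}, it gives a feasible matrix $DHD$ with $D_{ii}:=w_i/\omega_i$. The 1-norm of this matrix is $w^\top Cw$, where $C_{ij}:=|\xi_i^\top Q\xi_j|$.

Let $|Q|:=(Q^2)^{1/2}=Q\Sigma$, with $\Sigma$ orthogonal, and let $\nu:=\trace|Q|$. Inserting $\sum_i\omega_i\xi_i\xi_i^\top=I$ twice, we get
\begin{equation}\label{nu}
\nu=\trace(Q\Sigma)=\sum_{ij}\omega_i\omega_j(\xi_i^\top Q\xi_j)(\xi_j^\top\Sigma\xi_i)\le\|H\|_1.
\end{equation}
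For $w\in\mathcal W$, the matrix $\hat C$ with entries $\sqrt{w_iw_j}\,C_{ij}$ satisfies
\begin{equation}\label{Chat}
\trace\hat C\le\sum_iw_i\,\xi_i^\top|Q|\xi_i=\nu,\qquad\|\hat C\|_F^2=\trace(Q^2)\le\nu^2.
\end{equation}
Its entries are nonnegative, so the same upper bounds hold for its principal submatrices.

\emph{Claim: if $w\in\mathcal W$ has $s\ge24r^2$ positive entries, then some $w'\in\mathcal W$ has at most $3s/4$ positive entries and satisfies $w'^\top Cw'\le w^\top Cw+24r^2\nu/s$.}

To prove the claim, restrict to the positive entries of $w$, and let $\lambda:=24r\nu/s$. With $\circ$ denoting the entrywise product, let $t$ minimize
\[
(w\circ t)^\top C(w\circ t)+\lambda\sum_iw_it_i(2-t_i)
\]
over the $t\in[0,2]^s$ that satisfy $w\circ t\in\mathcal W$ and $\e^\top t=s$. Put $w':=w\circ t$. Comparison with $t=\e$ gives $w'^\top Cw'\le w^\top Cw+\lambda r$, which is the claimed bound.

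Let $F:=\{i:0<t_i<2\}$. The problem has at most $r^2+r(r+1)/2+1\le3r^2$ linear equations. For every direction $\delta\in\R^F$ that preserves them, optimality of $t$ implies
\[
(w\circ\delta)^\top C(w\circ\delta)\ge\lambda\sum_iw_i\delta_i^2.
\]
Substituting $x_i:=\sqrt{w_i}\,\delta_i$, we find that $x^\top\hat C[F]x\ge\lambda\|x\|_2^2$ on a subspace $\mathcal E\subseteq\R^F$ of codimension at most $3r^2$. Let $\Pi$ be the orthogonal projector onto $\mathcal E$. By \eqref{Chat},
\[
\lambda\dim\mathcal E\le\langle\Pi,\hat C[F]\rangle=\trace\hat C[F]-\langle I-\Pi,\hat C[F]\rangle\le\nu+\sqrt3\,r\nu\le3r\nu.
\]
So $\dim\mathcal E\le s/8$, and $|F|\le s/8+3r^2\le s/4$. Because $\e^\top t=s$, at most $s/2$ entries of $t$ equal 2. Hence at least $s/4$ entries of $t$ are zero, and the claim follows.

Starting from $\omega$, apply the claim as long as $s>96r^2/\eps$. The successive values of $s$ decrease by factors of at most $3/4$. So the total increase in the 1-norm is at most
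\[
24r^2\nu\cdot\frac{\eps}{96r^2}\sum_{j\ge0}(3/4)^j=\eps\nu,
\]
which is at most $\eps\|H\|_1$ by \eqref{nu}.
\end{proof}

Theorem~\ref{thm:sparsify} and Lemma~\ref{lem:small} already give an approximation scheme for fixed rank. A standard grid reduction (compare \cite{AHV}) removes $r$ and $\eps$ from the exponent.

\begin{corollary}\label{cor:ptas}
Given a rational symmetric $A$ of rank $r$ and a rational $\eps\in(0,1]$, we can compute a feasible $H$, supported on at most $384r^2/\eps$ indices, with $\|H\|_1\le(1+\eps)z(A)$. The running time is $\gamma(r,\eps)\,\mathrm{size}(A)^{O(1)}$, for some function $\gamma$.
\end{corollary}

\begin{proof}
The local search of \cite[Theorem 2.8]{XFLP} finds, in polynomial time, a nonsingular $A[S]$ of order $r$ whose absolute determinant cannot be increased by more than a factor 4 by exchanging one index. By \cite[Lemma 2.4]{XFLP} and Cramer's rule, the entries of $V:=A[S]^{-1}A[S,:]$ then lie in $[-2,2]$. Also $V[:,S]=I$.

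Partition $[-2,2]^r$ into cubes of side at most $\eps/(4r)$. Let $T$ consist of $S$ and the index of one column of $V$ from each occupied cube. Then $|T|$ is bounded in terms of $r$ and $\eps$. Every column of $V$ is a column of $V[:,T]$ plus a vector of 1-norm at most $\eps/4$, and the latter is a combination of the columns of $V[:,S]=I$. So $V=VC$ for some $C\in\R^{n\times n}$ that vanishes outside the rows $T$ and has columns of 1-norm at most $1+\eps/4$.

If $H^*$ is a minimizer, then $CH^*C^\top$ is feasible by Lemma~\ref{lem:param}(ii). It is supported on $T$, and its 1-norm is at most $(1+\eps/4)^2z(A)$. By Theorem~\ref{thm:sparsify}, some subset of $T$ with at most $384r^2/\eps$ elements supports a feasible matrix of 1-norm at most $(1+\eps/4)^3z(A)\le(1+\eps)z(A)$. Apply Lemma~\ref{lem:small} to all such subsets that have full rank, and return the best result.
\end{proof}

\section{Conclusion and open questions}

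In fixed rank, 1-norm minimization over symmetric reflexive generalized inverses has a minimizer of bounded support and a polynomial-time algorithm when $A$ is semidefinite or has rank at most two. For every other inertia, it is weakly NP-hard, and all minimizers can be almost completely dense. In all cases, a principal block of order $O(r^2/\eps)$ comes within a factor $1+\eps$ of the minimum.

We do not know whether the problem is strongly NP-hard for some fixed rank, or whether there is an approximation scheme that is polynomial in $1/\eps$. We have not tried to optimize the bound of Theorem~\ref{thm:support}; in particular, we do not know whether a support of size polynomial in $r$ suffices for semidefinite matrices. Finally, our results concern blocks that may be larger than $r\times r$. They do not determine the worst-case ratio of the best $r\times r$ block, which was also asked about in \cite{XFL}.

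\end{document}
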